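\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\Sh}{\widehat{S}}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Plateaus of the NSB Entropy Estimator\\ at Unknown Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An NSB estimate of entropy is commonly trusted if it does not drift with the sample size. For the estimator at infinite cardinality, we find all distributions that pass this test asymptotically when a nontrivial fraction of the samples coincide. Besides the Dirichlet Zipf plot there is a family of power laws, one for each exponent above one, on which the estimate is flat and correct. The only other possibility is Zipf's law, on which it can be flat and wrong by an unbounded amount.
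\end{abstract}

\section{Introduction}

The entropy $S$ of a discrete variable must often be estimated from a sample that misses much of the probability mass. No estimator is then reliable for all distributions \cite{paninski}, so one needs to know when a given method can be believed. A popular method is that of Nemenman, Shafee, and Bialek (NSB) \cite{nsb}. Nemenman showed that it has a limit as the cardinality $K$ tends to infinity, and so can be used when $K$ is unknown \cite{nem}. In his account, the method fits the rank ordered (Zipf) plot of a Dirichlet prior to the coincidences in the data and extrapolates it to the unseen bins. Longer tails should therefore cause underestimation. Since the tail is not observed, a practical check is to plot the estimate against the sample size $N$, and to accept it if the plot is flat \cite{nbr}.

Which distributions pass this check? The drift has been studied in simulations and on neural data \cite{nsb,nbr}. Related estimators are known to be consistent for many fixed distributions \cite{app,ht}, and fixed Dirichlet priors are known to be suboptimal in the worst case \cite{hjw}. Closest to our subject, Ref.~\cite{hrn} approximates the output of NSB by a few statistics of the data. We know of no earlier attempt at the inverse problem, which is to recover the distribution from the absence of drift.

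We will solve this problem with no assumptions on the head or the tail of the distribution. One might expect the Dirichlet Zipf plot to be the only solution. Instead, it is the first member of a one--parameter family. In the other members a power law tail is balanced by a head of vanishing mass, and their errors cancel {\em at every sampling depth}. The only remaining solution is a local Zipf's law, and it can deceive the test. Each of Secs.~\ref{drift}--\ref{trust} is a proof, and ends with the theorem it proves.

\section{Summary of the estimator at infinite $K$}

Draw $N$ independent samples from a distribution $\bq=\{q_i\}$ on countably many bins. Let $n_i$ be the counts, $K_1$ the number of occupied bins, and $\Delta=N-K_1$ the number of coincidences. NSB mixes symmetric Dirichlet priors so that the a priori mean entropy is uniformly distributed. As $K\to\infty$, the posterior density of the total pseudocount $\kappa$ and the posterior mean entropy at fixed $\kappa$ become \cite{nem,app,ww}
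\begin{align}
\rho(\kappa)&\propto \psi_1(\kappa+1)\,\frac{\kappa^{K_1}\Gamma(\kappa)}{\Gamma(\kappa+N)}\,,\label{rho}\\
\langle S\rangle_\kappa&=C_\gamma+\psi_0(N+\kappa+1)-\frac{N}{N+\kappa}\,T\,,\qquad T=\frac1N\sum_i n_iH_{n_i}\,.\label{Sk}
\end{align}
Here $\psi_m$ are the polygamma functions, $C_\gamma$ is Euler's constant, and $H_n=1+\dots+1/n$. Our subject is
\[
\Sh_N=\int_0^\infty \langle S\rangle_\kappa\,\rho(\kappa)\,d\kappa\,,
\]
which we set to $\infty$ if $\Delta=0$. The closed form $C_\gamma-\ln2+2\ln N-\psi_0(\Delta)$ of Ref.~\cite{nem} approximates $\Sh_N$ when coincidences are rare.

All limits below are along sequences in which $\bq$ may change with $N$. We suppress the index of the sequence, and write $c,C$ for positive constants that may change from line to line.

\section{Calculation of the drift}
\label{drift}

Choose a scale $M>0$, and let $X=Mq_I$, where the bin $I$ is drawn from $\bq$. We call the law of $X$ the {\em profile} of $\bq$ at scale $M$. A similar scaling was used for the plug--in estimator in Ref.~\cite{paninski}. With $\chi(x)=(1-e^{-x})/x$ and $\Ein(x)=\int_0^x\chi$, define
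\[
g(t)=\E e^{-tX},\qquad f(t)=\E\chi(tX),\qquad W(t)=\E\Ein(tX).
\]
These satisfy
\begin{equation}
(tf)'=g\,,\qquad tW'=1-g\,.\label{rel}
\end{equation}
The function $\phi(r)=\ln(1+r)/r$ decreases from $1$ to $0$ on $(0,\infty)$. Define $r=r(t)$ by $\phi(r)=f(t)$, and put
\begin{equation}
L=\ln(1+r),\quad w=\frac r{1+r},\quad v=\ln\frac tr,\qquad B(t)=v-w\,(W-L).\label{B}
\end{equation}
We will show that $\Sh_N$ is close to
\[
\bar S(N)=C_\gamma+\ln M+B(N/M),
\]
which does not depend on $M$. In this section all functions are evaluated at $t=N/M$, and we assume only that $\Lambda\equiv Nf(1-f)\to\infty$.

We begin with the two statistics in Eqs.~(\ref{rho},~\ref{Sk}). The formulas $nH_n=1+nH_{n-1}$ and $H_n=\int_0^1[1-(1-y)^n]\,dy/y$ give
\[
\E T=\frac{\E K_1}N+\sum_iq_i\int_0^{q_i}\frac{1-(1-x)^{N-1}}x\,dx\,.
\]
This link between harmonic sums and the rate of discovery of new bins is known \cite{zhang,cwj,schurmann}. Since $0\le e^{-Nx}-(1-x)^N\le Nx^2e^{-Nx}$, we get $|\E K_1-Nf|\le1$ and $\E T=f+W+O(1/N)$.

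By the Efron--Stein inequality \cite{blm}, the variance of a statistic is at most the expected sum of its squared changes under deletion of each sample. A deletion changes $NT$ by at most $2+\ln N$. It changes $K_1$ by one if the sample is alone in its bin, and $\Delta$ by one otherwise. Hence $\Var K_1=\Var\Delta\le\min(\E K_1,2\E\Delta)$, and
\begin{equation}
K_1=Nf+O_P(\sqrt\Lambda)\,,\qquad T=f+W+O_P(\ln N/\sqrt N)\,.\label{stats}
\end{equation}

Next we locate the posterior. We have $-r\phi'=\phi-1/(1+r)>0$, and the ratio of this to $\phi(1-\phi)$ tends to one at both ends of $(0,\infty)$. Thus
\begin{equation}
-\frac{d}{d\ln r}\ln\frac{\phi}{1-\phi}\ge c\,.\label{logit}
\end{equation}
Let $\hat\kappa$ solve $N\phi(N/\hat\kappa)=K_1$, and put $z=\ln(\kappa/\hat\kappa)$ and $\hat\Lambda=K_1\Delta/N$. Because $1\le(\kappa+1)\psi_1(\kappa+1)\le2$, replacing $\psi_1(\kappa+1)$ by $1/(\kappa+1)$ in Eq.~(\ref{rho}) changes averages of nonnegative functions by at most a factor of two. The resulting density $p(z)$ obeys
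\[
(\ln p)'=K_1+\frac1{\kappa+1}-\sum_{j=0}^{N-1}\frac\kappa{\kappa+j}\,.
\]
Comparing the sum with an integral shows that this is within one of $K_1-N\phi(N/\kappa)$. So Eq.~(\ref{logit}) gives
\[
-\sgn(z)\,(\ln p)'\ge c\hat\Lambda\min(|z|,1)-1 .
\]
Let $G=e^{|z|}-1$. Multiplying by $Gp$ and integrating by parts, which is allowed when $K_1,\Delta\ge2$, yields $c\hat\Lambda\,\E_p[G\min(|z|,1)]\le1+2\E_pG$. Also $G\le2\epsilon+G\min(|z|,1)/\epsilon$ for $0<\epsilon\le1$. Taking $\epsilon=\hat\Lambda^{-1/2}$, we find $\E_pG\le C\hat\Lambda^{-1/2}$ for large $\hat\Lambda$.

Put $\kappa^*=N/r$. Eqs.~(\ref{stats},~\ref{logit}) show that $\hat\Lambda/\Lambda\to1$ in probability and that $\ln(\hat\kappa/\kappa^*)=O_P(\Lambda^{-1/2})$. Therefore the posterior mean of $G^*=e^{|\ln(\kappa/\kappa^*)|}-1$ is $O_P(\Lambda^{-1/2})$. In Eq.~(\ref{Sk}) we now replace $\psi_0(N+\kappa+1)$ by $\ln(N+\kappa)$, at a cost of at most $1/N$, and $T$ by $f+W$. Then we replace $\kappa$ by $\kappa^*$. This changes $\ln(N+\kappa)$ by at most $G^*$, and $N/(N+\kappa)$ by at most $G^*r/(1+r)^2$. What remains is
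\[
C_\gamma+\ln N+\ln(1+1/r)-w\,(L/r+W)=\bar S(N).
\]

\begin{theorem}\label{T1}
For any sequence of distributions and sample sizes with $\Lambda\to\infty$,
\[
\Sh_N=\bar S(N)+O_P\left(\frac{1+Wr/(1+r)^2}{\sqrt\Lambda}+\frac{\ln N}{\sqrt N}\right).
\]
\end{theorem}

\section{Power laws with no drift}
\label{family}

The function $B$ makes sense for any law on $[0,\infty)$ that is not concentrated at zero and has finite $W$. Since $t=re^v$ and $tf=e^vL$, Eq.~(\ref{rel}) says that
\[
dW=\frac{dt-d(tf)}t=\frac{dr}{1+r}+\Bigl(1-\frac Lr\Bigr)dv\,.
\]
Define $V(r)$ by
\begin{equation}
\frac{V'}{V}=\frac1{r\,[1+\ln(1+r)]}\,,\qquad V(r)\sim r\quad(r\to0).\label{V}
\end{equation}
Differentiating $B/w=(1+1/r)v-W+L$, we arrive at our main identity,
\begin{equation}
d\Bigl(\frac Bw\Bigr)=\frac{1+L}r\,dv-\frac v{r^2}\,dr=\frac{(1+L)V}{r}\;d\Bigl(\frac vV\Bigr).\label{key}
\end{equation}
It directs us to the curves on which $v/V$ is a constant $a\ge0$, that is,
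\begin{equation}
t=r\,e^{aV(r)},\qquad f_a(t)=\frac{\ln(1+r)}r\,.\label{fa}
\end{equation}

\paragraph{The curves come from probability laws.}
Let $\mathcal C$ be the class of complete Bernstein functions,
\[
F(t)=c_0+c_1t+\int_{(0,\infty)} \frac{t}{t+x}\,\pi(dx),\qquad c_0,c_1\ge0,\quad \pi\ge0 .
\]
We use three facts from Ref.~\cite[Chs.~6, 7]{ssv}. First, $\mathcal C$ consists of the nonnegative functions on $(0,\infty)$ that extend analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}F\ge0$ in the upper half plane. Second, the integral above can be written as $\int_0^\infty(1-e^{-tx})u(x)\,dx$ with $u$ completely monotone. Third, $\mathcal C$ is a cone closed under composition, pointwise limits, weighted geometric means, and the map $F\mapsto t/F$ for $F\ne0$.

The function $L/(1+L)$ of $r$ is in $\mathcal C$ and rises from $0$ to $1$. So it equals $\int r/(r+x)\,\pi(dx)$ for a probability measure $\pi$, and Eq.~(\ref{V}) integrates to
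\[
\ln V=\ln r-\int\ln(1+r/x)\,\pi(dx).
\]
For $r$ in the upper half plane, the imaginary part of this lies between $0$ and $\arg r$. Hence $V\in\mathcal C$.

To invert $t=re^{aV(r)}$ we borrow a device from free multiplicative convolution, where such equations are familiar \cite{bv,bb}. The function $Q(r)=r/(1+aV(r)/n)$ is in $\mathcal C$, and the equation $t=r(1+aV(r)/n)^n$ is equivalent to
\[
r=t^{1/(n+1)}\,Q(r)^{n/(n+1)}.
\]
Since $Q$ increases and $Q/r$ does not, the right side is a contraction in $\ln r$. Its iterates, started from $r=t$, are in $\mathcal C$ as functions of $t$, and so is their limit. Letting $n\to\infty$ shows that the solution $r(t)$ of Eq.~(\ref{fa}) is in $\mathcal C$. Since $1/\phi=r/L$ is in $\mathcal C$, so are $1/f_a$ and $tf_a$. Finally, $f_a(0+)=1$ and $f_a(\infty)=0$. Therefore
\[
f_a(t)=\int\chi(tx)\,\mu_a(dx),\qquad \mu_a(dx)=x\,u_a(x)\,dx,
\]
where $\mu_a$ is a probability law and $u_a$ is completely monotone. The law is unique, because $(tf_a)'$ is its Laplace transform.

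\paragraph{Their Zipf plots.}
For the profile $\mu_a$, the number of bins with $Mq_i>x$ is $M\nu_a(x)$, where $\nu_a(x)=\int_x^\infty u_a$. The Zipf plot is thus the inverse function $\zeta_a$ of $\nu_a$. For $a=0$ we get $u_0=e^{-x}/x$. This is the Dirichlet Zipf plot of Ref.~\cite{nem} at $K=\infty$ and large $\kappa=M$.

The logarithmic derivative of $V/(1+L)$ is $1/[r(1+r)(1+L)]$. So $V=V_\infty(1+L)+O(1/r)$ at large $r$, with a positive constant $V_\infty\approx0.43$. Put
\[
\alpha=\frac{aV_\infty}{1+aV_\infty}\in[0,1).
\]
Then Eq.~(\ref{fa}) gives $f_a(t)\sim e^\alpha(1-\alpha)\,t^{\alpha-1}\ln t$ as $t\to\infty$. Now $f_a$ is the Laplace transform of the monotone function $\nu_a$. Karamata's Tauberian theorem in its monotone density form \cite[Sec.~1.7]{bgt} thus gives
\[
\nu_a(x)\sim\frac{e^\alpha(1-\alpha)}{\Gamma(1-\alpha)}\,x^{-\alpha}\ln\frac1x\qquad(x\to0).
\]
For $a>0$ this means $\zeta_a(y)\asymp(\ln y/y)^{1/\alpha}$ as $y\to\infty$.

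At small $t$, we have $f_a=1-t/2+(1/3+a/2)t^2+O(t^3)$, so
\begin{equation}
\int x\,d\mu_a=1,\qquad\int x^2\,d\mu_a=2+3a.\label{mom}
\end{equation}
Let $W_a$ and $B_a$ be the functions $W$ and $B$ of $\mu_a$. By Eq.~(\ref{key}), $B_a/w$ is constant, and its limit at $t=0$ is $a$. Hence
\begin{equation}
B_a=aw,\qquad\text{that is,}\qquad W_a+a=L+v/w\,.\label{Wa}
\end{equation}
In particular, $W_a(t)+a-\ln t\to0$ as $t\to\infty$. Since
\begin{equation}
\Ein(tx)=\ln (tx)+C_\gamma+\int_t^\infty e^{-sx}\,\frac{ds}s\,,\label{Ein}
\end{equation}
monotone convergence yields
\begin{equation}
-\int\ln x\,d\mu_a=C_\gamma+a\,.\label{logmom}
\end{equation}

\paragraph{Cancelling the drift.}
Eq.~(\ref{Wa}) shows that $B$ would vanish if we could add $a$ to $W$ without changing $f$. Bins of vanishing total mass can do this. Write $\ln^\pm x=\max(\pm\ln x,0)$, and say that a sequence of distributions is {\em of type $a$ at scale $M\to\infty$} if
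\begin{equation}
\text{the law of $X$ tends weakly to $\mu_a$},\qquad \E\ln^+X\to a+\int\ln^+x\,d\mu_a\,.\label{type}
\end{equation}
The function $\Ein(tx)-\ln^+x$ is bounded and continuous in $x$. So, given the first condition, the second is equivalent to $W(t)\to W_a(t)+a$. As $f$ and $W$ are monotone, type $a$ implies that $B\to0$ locally uniformly on $(0,\infty)$.

Here is an explicit example:
\begin{equation}
q_0=\frac a{\ln M}\,,\qquad q_j=(1-q_0)\int_{(j-1)/M}^{j/M}\zeta_a(y)\,dy\quad(j\ge1).\label{ex}
\end{equation}
We have $\int\zeta_a=\int\zeta_a^2=1$, so the step functions $y\mapsto Mq_{\lceil My\rceil}$ tend to $\zeta_a$ in $L^1$ and $L^2$. Thus $\sum_{j\ge1}q_jF(Mq_j)\to\int F\,d\mu_a$ for continuous $F$ of at most linear growth. Bin $0$ has vanishing mass and contributes $a+o(1)$ to $\E\ln^+X$. The example is therefore of type $a$.

To find its entropy, note that $Mq_j\le\zeta_a((j-1)/M)$ for $j\ge2$. For $t\ge1$ this gives
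\[
g(t)\le f(t)\le f_a(t)+2/(Mt)\le Ct^{-c}.
\]
Averaging Eq.~(\ref{Ein}) and using $\E\ln X=\ln M-S$, we get, uniformly in $M$,
\begin{equation}
\bigl|W(t)-\ln t+S-\ln M-C_\gamma\bigr|\le Ct^{-c}.\label{tail}
\end{equation}
Letting $M\to\infty$ and then $t\to\infty$ shows that $S=\ln M+C_\gamma+o(1)$. By Theorem~\ref{T1}, $\Sh_N-S\to0$ in probability whenever $t=N/M$ has a limit in $(0,\infty)$. By passing to subsequences, only two cases remain.

If $t\to\infty$, then $1+r\ge1/f\ge ct^c$, and $W-\ln t\to0$ by Eq.~(\ref{tail}). So
\[
B=\ln t-W+\ln(1+1/r)+\frac{W-L}{1+r}\to0 .
\]
Also $\Lambda\ge Mf(1)(1-f(1))\to\infty$ and $W/r\to0$, so the error in Theorem~\ref{T1} vanishes.

If $t\to0$, the $L^2$ convergence gives $1-f=(1+o(1))\,t/2+O(q_0)$. Provided $t\gg q_0$, we get $r\sim t$. Since $W(t)\le W(1)=O(1)$, again $B\to0$. Here $\Lambda\sim N^2/2M$, so the error vanishes if $N\gg\sqrt M$.

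\begin{theorem}\label{T2}
For every $a\ge0$, Eq.~(\ref{fa}) defines a probability law $\mu_a$. Its Zipf plot is the Dirichlet one if $a=0$. If $a>0$, it decays as $(\ln y/y)^{1/\alpha}$, and every exponent $1/\alpha>1$ occurs exactly once. For the distributions in Eq.~(\ref{ex}), as $M\to\infty$,
\[
S=\ln M+C_\gamma+o(1)\qquad\text{and}\qquad\Sh_N-S\to0\ \text{ in probability},
\]
for every sequence $N\gg M/\ln M$. If $a=0$, this holds for every $N\gg\sqrt M$.
\end{theorem}

\section{Are there other plateaus?}
\label{classify}

Now let the distributions be arbitrary. Fix $\lambda>1$, however close to one. Let $N_0\to\infty$, and suppose that at this sample size $\E\Delta/N_0\to\delta\in(0,1)$. We say that there is a {\em plateau} at the (sequence of) levels $S_*$ if, for some tolerance $\eta\to0$,
\[
\Prob\bigl(|\Sh_N-S_*|\le\eta\bigr)\ge\tfrac12\qquad\text{for all integers }N\in[N_0,\lambda N_0].
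\]
The restriction on $\delta$ is needed. For example, on the uniform distribution over $M$ bins, Theorem~\ref{T1} gives an estimate that is flat at $\ln M+C_\gamma$ for $\sqrt M\ll N\ll M$, and at $\ln M$ for $N\gg M$.

Since $f$ decreases and $tf$ increases, $r$ stays in a compact subset of $(0,\infty)$ on the window. Also $W\le1+\ln N$. So the error in Theorem~\ref{T1} is $O_P(\ln N/\sqrt N)$ for any choice of $N$ in the window, and $d\bar S/dN=O(\ln N/N)$ by Eq.~(\ref{rel}). A plateau thus implies that eventually
\begin{equation}
|\bar S(N)-S_*|\le\eta+N_0^{-1/3}\qquad\text{for all real }N\in[N_0,\lambda N_0].\label{flat}
\end{equation}
Conversely, uniform convergence of $\bar S-S_*$ to zero on the window implies a plateau.

Let $A=\sum_iq_i\Ein(N_0q_i)$ be the value of $W$ at sample size $N_0$. Passing to a subsequence, assume that $A$ has a limit in $[0,\infty]$. On a plateau,
\begin{equation}
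\ln N_0-S_*+C_\gamma=\ln r+w\,(A-L)+o(1),\qquad\phi(r)=1-\delta .\label{height}
\end{equation}

\paragraph{Bounded $A$.}
Take $M=e^{S_*-C_\gamma}$. By Eq.~(\ref{height}), $N_0/M$ tends to some $t_0\in(0,\infty)$. By Eq.~(\ref{flat}), $B\to0$ on $(t_0,\lambda t_0)$. Let $\mu$ be a weak limit point of the profiles on $[0,\infty]$. Along the corresponding subsequence, $g$ and $f$ converge to the functions $g_\mu$ and $f_\mu$ of $\mu$. By Eq.~(\ref{rel}), $W$ converges on $(0,\infty)$ to a function $W_*\ge0$ with $tW_*'=1-g_\mu$.

Nonnegativity of $W_*$ forces $\int_0^1(1-g_\mu)\,dt/t<\infty$. Hence $\mu$ has no mass at infinity, and $W_*=W_\mu+a$ with $a=W_*(0+)\ge0$. Nor is $\mu$ concentrated at zero, since $f_\mu(t_0)=1-\delta$. So $B_\mu$ is defined, and $B_\mu/w=a$ on $(t_0,\lambda t_0)$.

The function $B_\mu/w$ is real analytic, so it equals $a$ for all $t>0$. By Eq.~(\ref{key}), $v/V$ is constant. As $t\to0$, the quantities $r$, $L$ and $W_\mu$ vanish and $V/w\to1$, so this constant is $a$. Thus $\mu=\mu_a$. The value of $a$ is fixed by $t_0=re^{aV(r)}$ and $\phi(r)=1-\delta$, so it is the same for all limit points. The sequence is therefore of type $a$. The converse was shown after Eq.~(\ref{type}).

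\paragraph{Unbounded $A$.}
Now take $M=N_0$, so that $A=W(1)\to\infty$. For $1\le t\le\lambda$,
\begin{equation}
B(t)-B(1)=\ln t-\bigl[\ln r-wL\bigr]_1^t-w(t)\,[W(t)-W(1)]-A\,[w(t)-w(1)].\label{incr}
\end{equation}
All terms on the right except the last are bounded. A plateau thus forces $w(\lambda)-w(1)\to0$, and so $\E[\chi(X)-\chi(\lambda X)]\to0$. It follows that the profile puts vanishing mass on compact subsets of $(0,\infty)$. In the limit it has mass $1-\delta$ at zero and $\delta$ at infinity, so $W(t)-W(1)\to\delta\ln t$.

Let $\omega(\theta)$ be the value of $w$ when $f=1-\theta$. It is smooth, with $\omega'>0$. Eq.~(\ref{incr}) now tends to zero if and only if
\begin{equation}
A\,[f(1)-f(t)]\to Z\ln t\,,\qquad Z=Z(\delta)\equiv\frac{1-\delta\,\omega(\delta)}{\omega'(\delta)}>0.\label{Z}
\end{equation}
The left side is $\int k_t\,d\sigma$, where
\[
\sigma(dx)=A\min(x,1/x)\,\Prob(N_0q_I\in dx),\qquad k_t(x)=\frac{\chi(x)-\chi(tx)}{\min(x,1/x)}\,.
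\]
The kernel is continuous on $[0,\infty]$, with $k_t(0)=(t-1)/2$ and $k_t(\infty)=1-1/t$, and it has the sign of $t-1$ everywhere. So the measures $\sigma$ have bounded mass, and each limit point $\sigma_*$ satisfies $\int k_t\,d\sigma_*=Z\ln t$ on $[1,\lambda]$. Both sides are analytic for $\operatorname{Re}t>0$, so this holds for all $t>0$.

Letting $t\to\infty$ rules out an atom of $\sigma_*$ at zero, and letting $t\to0$ rules out one at infinity. Multiplying by $t$ and differentiating twice then gives
\[
\int \frac{x\,e^{-tx}}{\min(x,1/x)}\,\sigma_*(dx)=\frac Zt\,.
\]
By uniqueness of Laplace transforms,
\begin{equation}
\sigma\to Z(\delta)\min(x,1/x)\,\frac{dx}x\qquad\text{weakly on }[0,\infty].\label{zipf}
\end{equation}
Conversely, Eq.~(\ref{zipf}) and $A\to\infty$ imply that the profile leaves compact subsets of $(0,\infty)$ and that Eq.~(\ref{Z}) holds. The convergence is uniform in $t$ by monotonicity, so there is a plateau.

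Eq.~(\ref{zipf}) makes the number of bins with $N_0q_i>x$ asymptotic to $N_0Z/(Ax)$. In other words, the bins with probability of order $1/N_0$ obey Zipf's law, $q_j\sim Z/(Aj)$.

\begin{theorem}\label{T3}
Let $\E\Delta/N_0\to\delta\in(0,1)$, and let $A$ have a limit in $[0,\infty]$. There is a plateau at $S_*$ if and only if one of the following holds.
\begin{enumerate}
\item[(I)] For some $a\ge0$, the distributions are of type $a$ at scale $M=e^{S_*-C_\gamma}$, and $N_0\asymp M$. The plateau then extends to every window with $N\asymp M$.
\item[(II)] $A\to\infty$, $S_*=\bar S(N_0)+o(1)$, and the local Zipf's law, Eq.~(\ref{zipf}), holds.
\end{enumerate}
The difference $\ln N_0-S_*$ is bounded in case (I), and tends to $+\infty$ in case (II).
\end{theorem}

\section{True and false plateaus}
\label{trust}

It remains to compare the level of a plateau with the entropy, and to see which stricter tests single out the Dirichlet case. In case (I) we keep $M=e^{S_*-C_\gamma}$.

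\paragraph{The level in case (I).}
We have $S-S_*=-C_\gamma-\E\ln X$. By Eqs.~(\ref{logmom},~\ref{type}),
\[
S-S_*=\E\ln^-X-\int\ln^-x\,d\mu_a+o(1).
\]
By Fatou's lemma, the lower limit of this is nonnegative. It tends to zero exactly when $\ln^-X$ is uniformly integrable, apart from finitely many terms of the sequence. No test could remove such a proviso. Spreading a mass $M^{-2}$ over $e^{M^2}$ new bins adds one nat to $S$, and $O(M)$ samples miss it with probability tending to one.

Suppose instead that we know only that there is a plateau and that $\Var(\ln q_I)$ is bounded. Case (II) is then impossible, since there $\ln(N_0q_I)$ sends positive mass to both $+\infty$ and $-\infty$. In case (I), $\ln X$ is tight with bounded variance, and hence uniformly integrable. So $a=0$ by Eq.~(\ref{type}), and $S_*-S\to0$.

\paragraph{A longer window.}
In case (I), let $a>0$ and $N=\lceil\tau M/\ln M\rceil$ with $\tau>0$ fixed. For any $P>1$ and all large enough fixed $R$,
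\[
1-\chi(tx)\ge(1-1/P)\,\frac{\ln x}{\ln M}\qquad(R<x\le M).
\]
Indeed, $\chi(tx)\le1/P$ if $tx\ge P$, and otherwise $1-\chi(tx)\ge c_Ptx\ge c_P\tau x/\ln M$. Eq.~(\ref{type}) gives $\liminf\E[\ln X;X>R]\ge a$. The bins with $X\le R$ contribute $(t/2)[\int_0^Rx\,d\mu_a+o(1)]$ to $1-f$. Letting $R$ and then $P$ grow, we obtain
\[
\liminf\,(1-f)\ln M\ge a+\tau/2 .
\]
Here $r\to0$, $r\sim2(1-f)$, $W=O(1)$ and $\Lambda\to\infty$. Thus $B\le-\ln(1+2a/\tau)+o(1)$, and the error in Theorem~\ref{T1} vanishes.

\paragraph{A smaller tolerance.}
In case (I), suppose that $\eta\le N_0^{-c}$ and $a>0$. We will reach a contradiction. Fix a nondegenerate compact interval $J\subset(t_0,\lambda t_0)$. By Eq.~(\ref{flat}), $B=O(M^{-c})$ on $J$. Solve Eq.~(\ref{key}) for $d(v/V)$ and integrate by parts. Since $r$ is monotone and stays in a compact set, this gives $v/V=b+O(M^{-c})$ on $J$, with constants $b\to a$. In particular $b>0$ eventually. The function $\ln r+bV(r)$ has derivative at least one in $\ln r$, so $|f-f_b|=O(M^{-c})$ on $J$.

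Both $f$ and $f_b$ are analytic and bounded by one in the right half plane. The function
\[
U(z)=\int_J\ln\Bigl|\frac{z+s}{z-s}\Bigr|\,ds
\]
is bounded and continuous there. It is harmonic off $J$, and vanishes on the imaginary axis and at infinity. The maximum principle therefore gives $\ln|(f-f_b)/2|\le-c\,U\ln M$. As $U(t)\ge ct$ for $0<t\le\min J$, we have $|f-f_b|\le2M^{-ct}$ for these $t$.

Next,
\[
1-2f(t)+f(2t)=\E\int_0^1(1-e^{-tXy})^2\,dy\ge c\,\Prob(X\ge1/t).
\]
The same expression for $f_b$ is at most $Ct^2$, by Eq.~(\ref{mom}). Hence $\Prob(X\ge1/t)\le Ct^2$ for $(\ln M)^{-2/3}\le t\le\frac12\min J$. Since $X\le M$, for large $R$ we get
\[
\E\ln^+(X/R)=\int_R^M\Prob(X>x)\,\frac{dx}x\le CR^{-2}+C(\ln M)^{-1/3}.
\]
So $\ln^+X$ is uniformly integrable. This contradicts Eq.~(\ref{type}) with $a>0$.

\paragraph{A false plateau.}
Finally, let $q_j=1/(jH_{K_0})$ for $1\le j\le K_0$, and let $N_0=\lfloor K_0^\theta\rfloor$ with $0<\theta<1$. As $K_0\to\infty$, the bounded variable $-\ln q_I/\ln K_0$ becomes uniform on $[0,1]$. Therefore $\delta=\theta$, and
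\[
\frac S{\ln K_0}\to\frac12\,,\qquad\frac A{\ln K_0}\to\frac{\theta^2}2\,,\qquad\frac{\bar S(N_0)}{\ln K_0}\to\Psi(\theta)\equiv\theta-\frac{\theta^2}2\,\omega(\theta).
\]
Put $m=N_0/H_{K_0}$. The measure $\sigma$ has an atom of mass $(A/H_{K_0})\,m^{-1}\min(1,m^2/j^2)$ at each point $m/j$. Since $m\to\infty$ and $K_0/m\to\infty$, these Riemann sums converge to $(\theta^2/2)\min(x,1/x)\,dx/x$. So Eq.~(\ref{zipf}) holds exactly when $\theta^2/2=Z(\theta)$, which is the equation $\Psi'(\theta)=0$.

Now $\Psi(0+)=0$ and $\Psi(1-)=1/2$, while
\[
2\Psi(\theta)-1=\frac{\theta^2}{1+r}-\phi(r)^2,\qquad\theta=1-\phi(r).
\]
At $r=28$ this exceeds $0.0122$. Hence $\Psi$ has an interior maximum, larger than $0.506$, and there is a plateau at that point.

\begin{theorem}\label{T4}
For a plateau in case (I):
\begin{enumerate}
\item[(a)] $S\ge S_*-o(1)$, and $S_*-S\to0$ if and only if $\ln^-X$ is eventually uniformly integrable.
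\item[(b)] If $a>0$, then $\Sh_N\le S_*-\ln(1+2a/\tau)+o_P(1)$ at $N=\lceil\tau M/\ln M\rceil$. Thus the range $N\gg M/\ln M$ in Theorem~\ref{T2} is sharp.
\item[(c)] If $\eta\le N_0^{-c}$ for some $c>0$, then $a=0$.
\end{enumerate}
If $\Var(\ln q_I)$ is bounded, every plateau is in case (I), with $a=0$ and $S_*-S\to0$. In contrast, Zipf's law on $K_0$ bins has a plateau in case (II) with $S_*-S\ge0.006\ln K_0$ for all large $K_0$.
\end{theorem}

\section{Conclusion}

We have determined what the absence of drift says about a distribution when a nontrivial fraction of the samples coincide. A plateau within a bounded distance of $\ln N$ fixes the limiting Zipf plot up to one parameter, however small the fixed ratio $\lambda>1$ of its endpoints. Its level is the true entropy, unless some entropy hides in a tail of vanishing mass. The Dirichlet plot is singled out if the plateau reaches down to $N\asymp e^{S_*}/S_*$, or if it is flat to within a power of $N$. A plateau far below $\ln N$ reveals Zipf's law instead, and its level need not be close to the entropy.

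These results also qualify the rule that long tails make NSB underestimate \cite{nem,nbr}. The estimator can be asymptotically exact on a power law of any exponent above one, and it can overestimate on Zipf's law. Our statements are asymptotic, and the small parameter in these examples is only $1/\ln M$ or $1/\ln K_0$. We have treated $K=\infty$ throughout. For finite $K$ comparable to $N$, the saddle point depends on the whole histogram, and we do not know whether a similar family exists.

\end{document}
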